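# Get rich slowly: gradient descent from unbalanced initializations can need exponentially many steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunin et al. showed that two-layer ReLU networks learn features rapidly under gradient flow when the first layer starts much smaller than the second. We prove that this acceleration can reverse, exponentially, under gradient descent. We construct a dataset of size polynomial in $m$ on which such an *upstream* initialization finds the relevant feature in vanishing time in the gradient-flow limit. Yet with any non-increasing schedule of polynomially small steps it needs $e^{\Omega(m)}$ iterations, however small the initialization and at every width up to $2^m$. A balanced initialization needs only polynomially many iterations, as does an upstream one with exponential warm-up. The reversal also occurs when an overparameterized student learns one ReLU neuron from Gaussian inputs. There, with imbalance $\delta\ge0$ and the best small scale and step size, reaching loss $\varepsilon$ takes $\Theta(\min\{\varepsilon^{-1/3},(1+\sqrt\delta\,\varepsilon^{-1/3})\log(1/\varepsilon)\})$ steps.

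## 1 Introduction

Rescaling the two layers of a ReLU network in opposite directions leaves its function unchanged but alters how it learns. We ask how much training can be accelerated this way.

**Rapid rich learning.** Kunin et al. [1] identified a distinction between linear and nonlinear networks. In linear networks, fast feature learning requires balanced layers. In ReLU networks, an upstream initialization makes each neuron rotate at a speed inversely proportional to its magnitude. As the overall scale vanishes, activation patterns change arbitrarily fast while the parameters barely move.

**Time versus steps.** That analysis concerns gradient flow, and its authors list discretization as a limitation. An unbounded angular speed cannot be reproduced in one step. One might still expect a few steps to suffice, since the neurons travel such a short distance. We show that this expectation can fail badly.

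**Our contributions.** Section 3 isolates the mechanism. The first step of gradient descent overwrites a small first layer, and each later step is averaged with all its predecessors. Section 4 turns this into an exponential lower bound for randomly initialized wide networks, with both layers trained and readouts of both signs. The bound is tight up to the constant in the exponent. Section 5 determines the optimal number of steps, as a function of the imbalance, in the simplest teacher–student problem.

**Notation.** Let $f(x)=\sum_{k=1}^h a_k\sigma(w_k^\top x)$, with $\sigma(z)=\max(z,0)$ and $\sigma'(0)=0$. We train by gradient descent with step sizes $\eta_t>0$ on $\mathcal L=\frac12\sum_i\omega_i(f(x_i)-y_i)^2$, and write $\mathcal L_N$ for the loss after $N$ steps. The weights $\omega_i$ can be absorbed by multiplying $(x_i,y_i)$ by $\sqrt{\omega_i}$. Layer-specific learning rates in a fixed ratio can be absorbed by rescaling the layers.

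We use the initialization of [1], normalized by width:
$$a_k=\pm\frac{\alpha\tau}{\sqrt h},\qquad w_k=\frac{\tau u_k}{\alpha\sqrt h},\qquad \delta=\tau^2(\alpha^2-\alpha^{-2}).$$
Each $u_k$ is uniform on the unit sphere, $0<\tau\le1$, and $\alpha\ge1$. The initialization is *balanced* if $\delta=0$ and *upstream* if $\delta>0$. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors, and the constants $c,C>0$ may change from line to line.

## 2 Related Work

**Relative scale.** Beyond [1], imbalance has been studied through exact solutions for linear networks [2] and infinite-width phase diagrams [3]. Wang [4] proves that one upstream neuron aligns with a teacher on Gaussian inputs in gradient-flow time of order $\delta^{-1}\log(1/\varepsilon)$. He also extends a feature-selection result to small-step gradient descent at a fixed overall scale. Leroy et al. [5] give speed limits for gradient flow in terms of the imbalance. Our bounds count steps and hold uniformly as the overall scale vanishes.

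**Early alignment.** Maennel et al. [6] described how small neurons rotate before the loss changes. Boursier and Flammarion [7] quantified this phase and showed that it can lead gradient flow to a spurious stationary point. In our example the gradient-flow limit succeeds, and the failure is caused by discretization.

**Discretization.** On general smooth objectives, tracking gradient flow can require exponentially small steps [8], and escaping saddles can take exponential time [9]. The closest antecedent of our mechanism is the exponential lower bound for fictitious play in potential games by Panageas et al. [10], where a running average responds ever more slowly to new directions. We show that upstream ReLU networks inherit this slowness and that balanced ones can avoid it.

**Learning a single neuron.** Building on Zhou et al. [11], Xu and Du [12] proved an $O(t^{-3})$ rate for an overparameterized student with a frozen readout. They also gave a matching gradient-flow lower bound whose constant depends on the initialization. The cubic exponent, and its explanation by the transverse spread of the neurons, are theirs. We train both layers and determine the joint dependence on scale, step size and imbalance. This is needed to decide whether tuning removes the slowdown.

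## 3 A Minimal Model of Discrete Alignment

**Normalizing the step.** A large $\delta$ multiplies the tangent kernel by roughly $1+\delta$, which forces a correspondingly smaller step. We therefore set
$$\nu=\frac1{1+\delta},\qquad A_k=a_k\sqrt{h\nu},\qquad W_k=w_k\sqrt{h/\nu},\qquad \gamma_t=\eta_t/\nu.$$
Write $\langle\cdot\rangle$ for the average over neurons and a superscript $+$ for the next iterate. Then $f(x)=\langle A\sigma(W^\top x)\rangle$, and each neuron obeys
$$W^+=W+\gamma Ag,\qquad A^+=A+\gamma\nu^2W^\top g,\qquad g=\sum_{i:\,W^\top x_i>0}\omega_i(y_i-f(x_i))x_i. \tag{1}$$
The initial sizes $A_0=|A_k(0)|$ and $R_0=\|W_k(0)\|$ satisfy
$$A_0R_0=\tau^2,\qquad A_0^2=1-\nu+\nu^2R_0^2\le1,\qquad R_0\le2\min(\tau,A_0).$$
We track the elapsed time $T_t=\sum_{j<t}\gamma_j$. For each neuron we also track its step $s=\gamma|A|$ and the sum $S$ of its previous steps. Our results are governed by the *effective scale* and the *alignment budget*,
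$$\vartheta=R_0+\gamma_0A_0,\qquad H_N=\sum_{t<N}\frac{\eta_t}{\eta_0+\dots+\eta_t}.$$

**A staircase.** For intuition, take $W=(z,\zeta)$ in the plane with $z>0$, and let $u=\zeta/z$. For a small $\Delta>0$, suppose that
$$g=(1,F(u)),\qquad F(u)=\Delta\cdot\#\{j\in[m]:(j+1)\Delta<u\}.$$
A dataset of $m+1$ points approximately produces this field while $f\approx0$. For $\Delta\le u\le m\Delta$ we have $\Delta\le u-F(u)\le2\Delta$, and
$$u^+=u-\frac{s}{z+s}\,(u-F(u)).$$
Descending the staircase therefore requires $\sum s/(z+s)\asymp m$.

***Upstream, continuous time.*** The sum becomes $\log(z/z_0)$. It reaches $m$ in a time proportional to $z_0$, which vanishes with the initialization.

***Upstream, discrete time.*** The readout is nearly constant, so $z\gtrsim T$ and the sum is $O(H_N)$ regardless of $z_0$. For non-increasing steps, $H_N\le1+\log N$.

***Balanced.*** The readout grows in proportion to $z$, so every step contributes about $\gamma$.

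## 4 An Exponential Lower Bound for Wide ReLU Networks

The planar model leaves two gaps. A wide random network would have neurons that start at the bottom of the staircase, and neurons might continue to descend once $f$ is no longer small. The construction in Appendix A closes both. Nuisance coordinates send every positive neuron to the top of the staircase. The labels then trap the neurons there unless they descend before the network fits the bulk of the data.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all large $m$, there exist numbers $\varepsilon,\bar\gamma\ge m^{-C}$ and a dataset with the following properties. Its size and dimension are at most $m^C$, its labels are positive, and all its nonzero entries have magnitude in $[m^{-C},m^C]$.*

*Let $h\le2^m$, with at least a third of the readouts positive. With probability at least $1-2^{-m}$ over the $u_k$, the following hold simultaneously for all $\tau\le1$, $\alpha\ge1$ and all schedules with $\gamma_t\le\bar\gamma$.*

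*(a) If $\delta\ge1$ and $H_N\le cm$, then $\mathcal L_N\ge\varepsilon$.*

*(b) If $\vartheta\le e^{-55m}$, $A_0\ge e^{-m^2}$ and $\gamma_t\le\gamma_{t+1}\le2\gamma_t$, then $\mathcal L_N\le\varepsilon/50$ for some $N$ with $T_N\le m^6$. If also $\delta\ge1$, the positive neurons keep the same activation patterns from time $O(e^{55m}\vartheta)$ until step $N$.*

The $u_k$ need not be independent, so the symmetrized initialization of [1] is covered. The theorem gives the following costs of bringing the loss below $\varepsilon$. The lower bounds hold for every $\tau\le1$, and the upper bounds use $\tau=e^{-56m}$.

| Initialization | Schedule | Cost |
|---|---|---|
| $\delta\ge1$ | constant $\gamma\to0$ | time $\eta N\le m^6/(1+\delta)$ |
| $\delta\ge1$ | any non-increasing | $e^{\Omega(m)}$ steps |
| $\delta\ge1$ | constant $\gamma=e^{-56m}$ | $e^{O(m)}$ steps |
| $\delta\ge1$ | $\gamma_t/(t+1)^p$ non-increasing, $p\ge0$ | at least $e^{cm/(p+1)-1}$ steps |
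| $\delta\ge1$ | $\gamma_t=\min(2^te^{-56m},\bar\gamma)$ | $\mathrm{poly}(m)$ steps |
| $\delta=0$ | constant $\gamma=\bar\gamma$ | $\mathrm{poly}(m)$ steps |

The fourth row uses $H_N\le(p+1)(1+\log N)$. Thus no warm-up of fixed polynomial degree restores efficiency, whereas exponential warm-up does. A balanced network supplies this warm-up itself, through the growth of its readout.

As $\tau,\gamma\to0$, the alignment time in (b) tends to zero. The example therefore displays the rapid rich learning predicted in [1].

## 5 Teacher–Student Networks

We next show that the reversal does not require a designed dataset. Let $x\sim\mathcal N(0,I_d)$ with $d\ge3$, let $\|v\|=1$, and take
$$\mathcal L=\mathbb E\,(f(x)-\sigma(v^\top x))^2.$$
The student has $h\ge2$ neurons, with positive initial readouts and independent $u_k$.

**Theorem 5.1.** *Almost surely there are $c,C>0$, depending only on $h$ and the directions $v,u_1,\dots,u_h$, such that the following holds. For all $\delta\ge0$, $\tau\le c$ and constant $\gamma\le c$, with $T=\gamma N$,*
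$$\mathcal L_N\ge c\left[(\vartheta^{-1}+T)^{-3}+e^{-CT}\right]\quad\text{for all }N,$$
$$\mathcal L_N\le C(\vartheta^{-1}+T)^{-3}\quad\text{when }T\ge C\log(1/\tau).$$

**Corollary 5.2.** *Let $N_\varepsilon(\delta)$ be the fewest steps needed to reach loss $\varepsilon$, over all $\tau,\gamma\le c$. For small $\varepsilon$, uniformly in $\delta\ge0$,*
$$N_\varepsilon(\delta)\asymp\min\left\{\varepsilon^{-1/3},\ \left(1+\sqrt\delta\,\varepsilon^{-1/3}\right)\log\frac1\varepsilon\right\}.$$

As $\gamma\to0$ with $\tau\asymp\varepsilon^{1/3}$, the required time is $\eta N=O(\log(1/\varepsilon)/(1+\delta))$, which improves with the imbalance. The number of steps moves the other way. It is logarithmic exactly when $\delta\lesssim\varepsilon^{2/3}$, and is of order $\varepsilon^{-1/3}$ for every fixed $\delta>0$. Proofs are in Appendix B.

## 6 Conclusion

Rapid rich learning from upstream initializations does not extend to a polynomial guarantee for gradient descent with non-increasing steps. Shrinking the first layer below the size of its first update leaves the effective scale essentially unchanged. This is consistent with the teacher–student experiments of [1], which use small steps and many iterations.

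**Limitations.** In Theorem 4.1 the loss threshold and the step cap are inverse polynomials, with large, unoptimized exponents. Theorem 5.1 allows steps of constant size, but assumes positive readouts and the population loss. Neither theorem covers unstable steps or stochastic gradients.

**Future work.** The results suggest pairing upstream initializations with exponential warm-up. Whether this helps in deeper networks is open.

## A Wide ReLU Networks

In this appendix, constants are absolute and $o(1)$ refers to $m\to\infty$.

### A.1 Constructing the dataset

Set
$$\Delta=m^{-20},\quad B=\Delta^{-2},\quad n=\Delta^{-16},\quad d=\Delta^{-100},\quad \bar\gamma=\Delta^{40},\quad Y=m^3\Delta,\quad \varepsilon=\tfrac12m^5\Delta^2.$$
Denote the first $n+3$ basis vectors by $e_1,e_2,e_3,e'_1,\dots,e'_n$. For $j\in[m]$, $\ell\in[n]$ and both signs, the data are as follows.

| | Input | Label | Weight |
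|---|---|---|---|
| base | $e_1\pm Be'_\ell$ | $1$ | $1/(2n)$ |
| stair $j$ | $e_2-(j+1)\Delta e_1\pm Be'_\ell$ | $y_j=Y-(j+1)\Delta$ | $\Delta/(2ny_j)$ |
| target | $x_*=\Delta e_1-e_2+e_3$ | $y_*=m^5\Delta$ | $\Delta/y_*$ |

If $f(x_*)=0$, then $\mathcal L\ge\varepsilon$. We write $W=(z,\zeta,\chi,q)$ with $q\in\mathbb R^n$, and drop the other coordinates, which play no role in (1).

Let $r=R_0/\sqrt d\le2\Delta^{50}A_0$. We condition on the event that, for every neuron, all initial coordinates have magnitude at most $mr$ and at least 99% of the $|q_\ell|$ are at least $r/m$. This event depends only on the $u_k$. A given coordinate violates the first condition with probability at most $2e^{-m^2/2}$. Writing $u_k$ as a normalized Gaussian and applying Hoeffding's inequality, a given neuron violates the second with probability at most $e^{-cn}$. A union bound gives total failure probability at most $2^{-m}$.

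We maintain, by induction, the condition
$$|y_i-f(x_i)|\le2y_i\quad\text{for all }i. \tag{R}$$
Under (R), the stairs and target contribute $O(m^2\Delta^2)$ to $g_z$, and
$$|g_z|\le3,\qquad |g_\zeta|\le3m\Delta,\qquad |g_\chi|\le2\Delta,\qquad \|g_q\|_\infty\le3B/n. \tag{2}$$
Put $S_*=mr\Delta^{-14}\le\Delta^{35}R_0$. Summing (2) gives
$$|z|\le mr+3S,\quad |\zeta|\le mr+3m\Delta S,\quad |\chi|\le mr+2\Delta S,\quad B\|q\|\le\Delta^4(S_*+3S). \tag{3}$$

### A.2 The first steps

Let $t_0$ be the first step with $T\ge\Delta^{10}$.

**Lemma A.1.** *Up to step $t_0$, we have $|A_k|=(1+o(1))A_0$ and $|f(x_i)|\le\Delta^8y_i$. From $t_0$ on, every negative neuron is inactive on all data. Each positive neuron has $\zeta/z\ge0.9m\Delta$ at its first step with $S>Br/m^2$, which we call its entry. It has $z\ge0.48S$ from entry until $t_0$.*

*Proof.* Inductively, (2) and (3) give $\|W\|,|W^\top x_i|\lesssim\Delta^{10}A_0$ and $\|g\|\lesssim1$. Thus $A$ changes by $O(\Delta^{20}A_0)$. Since all labels exceed $\Delta$, the first assertion and (R) follow.

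For negative neurons we use the perceptron argument. The vector $b=e_1+e_2+2e_3$ satisfies $b^\top x_i\ge1/2$ for all $i$. Let $\phi\le3$ be the sum of $\omega_i(y_i-f(x_i))$ over the neuron's active points. Then $W^\top g\ge0$, $b^\top g\ge\phi/2$ and $\|g\|^2\le12B^2\phi$. With $\lambda=\Delta^{34}A_0$ and $W^+=W-sg$,
$$\|W^++\lambda b\|^2-\|W+\lambda b\|^2\le-s\phi(\lambda-12sB^2)\le-s\phi\lambda/2.$$
Initially $\|W+\lambda b\|^2\le7\lambda^2$, and $\phi\ge\Delta^{17}/4$ whenever some point is active. The neuron is therefore inactive on all data by $S=56\Delta^{17}A_0$, which is before $t_0$. It never moves again.

Now take a positive neuron with $S\le Br/m^2$. Then $|z|+|\zeta|\le5Br/m^2$, while $B|q_\ell|\ge Br/(2m)$ for 99% of the indices $\ell$. For these indices, exactly one point of each $\pm$ pair is active. So both $g_z$ and $g_\zeta/(m\Delta)$ lie in $[0.49,0.51]$. At entry $mr=o(\Delta S)$, so both $z/S$ and $\zeta/(m\Delta S)$ lie in $[0.48,0.52]$. Afterwards $z>0$ keeps at least one point of each base pair active, and $g_z\ge0.49$ until $t_0$. ∎

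### A.3 Radial dynamics

From $t_0$ on, we discuss only positive neurons and count the others as zero in averages. Put $\beta=\langle AW\rangle$, $\rho=1-\beta_1$ and $\kappa=m^9\Delta^2$.

**Lemma A.2.** *The following hold from $t_0$ on, as long as $T\le m^6$ and (R) has held on the stairs and target.*

1. *The readouts satisfy $A_k\asymp A_{k'}\lesssim1$, and $\min(T,1)A_k\lesssim z_k\lesssim A_k$. Neither $A_k$ nor $z_k$ falls below $1-o(1)$ times a value it has taken since $t_0$.*
2. *Every base point is active for every neuron and satisfies (R), and $g_z=\rho+O(m^2\Delta^2)$.*
3. *We have $-C\kappa\le\rho\le1$, and $|\rho|\lesssim\kappa$ once $T\ge C\log(m/A_0)$.*

*Proof.* We use induction. Item 1 gives $S\lesssim m^6z$. Since $S\ge S_*$, (3) gives $B\|q\|\le\Delta^3z$, and item 2 follows. By (2) and (3),
$$z^+=z+\gamma A(\rho+o(\kappa)),\qquad A^+=A+\gamma\nu^2z(\rho+o(\kappa)). \tag{4}$$
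Since $\rho\ge-C\kappa$ and $\kappa m^6=o(1)$, the last assertion of item 1 holds.

Let $X=A+\nu z$. Each step multiplies $X$ by $1+\gamma\nu\rho+o(\gamma\kappa)$ and changes $A^2-\nu^2z^2$ by $O(\gamma\kappa X^2)$. Hence the values of $X$ agree across neurons up to a factor $1+o(1)$, and $A^2-\nu^2z^2=A_0^2+o(X^2)$. In particular $\nu z\lesssim A\lesssim A_0+\nu z$, and the readouts are comparable.

Multiplying the equations in (4) and averaging gives
$$\rho^+=\rho-\gamma\Lambda(\rho+O(\kappa)),\qquad \Lambda=\langle A^2+\nu^2z^2\rangle\asymp A_0^2+\nu\beta_1\asymp A_0^2+\beta_1.$$
The last comparison uses $A_0^2\ge1-\nu$. So $\Lambda\lesssim1$, and $\rho\ge-C\kappa$ persists. Moreover, $\beta_1$ reaches $1/2$ within time $O(1+\log(1/A_0))$, after which $\rho$ decays at a constant rate down to $O(\kappa)$. This proves item 3.

It remains to compare $z$ with $A$. For $T\le c$ we have $\rho\ge1/2$ and $A\asymp A_0$, so $z\gtrsim TA$. Later $z\gtrsim A_0$, so $A\lesssim A_0+\nu z\lesssim z$. If $\nu\ge1/2$, then $\nu z\lesssim A$ gives $z\lesssim A$. Otherwise $A\asymp1$ and $\sum\gamma|\rho|\lesssim1$, so again $z\lesssim A$. ∎

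### A.4 Proving the lower bound

Let $\delta\ge1$ and $H_N\le cm$. Before $t_0$ the loss exceeds $1/4$. We show that from $t_0$ until step $N$ no neuron is active on $x_*$. While Lemma A.2 applies, $1/2\le A\lesssim1$ and $z\le C_1$ for an absolute constant $C_1\ge1$. Set $T_*=30C_1$.

**The budget is insufficient.** Up to time $T_*$, (3) bounds the outputs on the stairs and target by $O(m\Delta)$. Their residuals are therefore $y_i(1+O(m^{-2}))$, and (R) holds.

Consider a neuron after entry, and put $u=\zeta/z$ and $\bar u=\min(u,m\Delta/2)$. A stair point is active when $(j+1)\Delta<u\pm Bq_\ell/z$. Since $F\ge0$ and $F(x)\ge\min(x-2\Delta,m\Delta)$, every real $x$ satisfies
$$\tfrac12\left(F(u+x)+F(u-x)\right)\ge\min(u-2\Delta,\ m\Delta/2).$$
Averaging over $\ell$ and allowing for the target gives $g_\zeta\ge\bar u-5\Delta$. Also $g_z\le1+\Delta$. So, while $\bar u\ge m\Delta/4$,
$$u^+\ge\frac{\bar uz+s(\bar u-5\Delta)}{z+s(1+\Delta)}\ge\bar u-\frac{6\Delta s}{z+s}\ge\bar u-C\Delta\frac{\gamma_t}{T_{t+1}}.$$
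The last inequality uses $s\asymp\gamma_t$ and $z\gtrsim T_t$.

At entry $\bar u=m\Delta/2$, and its total decrease is at most $C\Delta H_N$. For small $c$, therefore, $u\ge m\Delta/4$ until step $N$ or time $T_*$, whichever comes first. Throughout this period,
$$W^\top x_*=\Delta z-\zeta+\chi\le\Delta z-m\Delta z/4+3\Delta S<0.$$
If step $N$ comes first, we are done. Otherwise $g_\zeta\ge m\Delta/5$ gives $\zeta\ge3C_1m\Delta$ at time $T_*$. We show that $x_*$ then stays inactive forever.

**The stairs pull the neurons away.** Suppose that every neuron satisfies
$$\zeta\ge3C_1m\Delta,\qquad \Delta<z\le2C_1,\qquad B\|q\|\le\Delta. \tag{5}$$
Then every neuron is active on exactly the base and stair points, and $\chi=O(\Delta)$ is frozen. On the coordinates $(z,\zeta,q)$, all neurons share the vector
$$g=\Sigma(\beta^\circ-\beta),\qquad \beta^\circ=e_1+Ye_2,$$
where $\Sigma=\sum\omega_ix_ix_i^\top$ is summed over the base and stair points. In particular,
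$$g_\zeta=\sum_{j=1}^m\frac{\Delta}{y_j}\left(Y-\beta_2-(j+1)\Delta\rho\right).$$
While $\beta_2\le(1-1/m)Y$, condition (R) holds and $c\Delta\le g_\zeta\le3m\Delta$. All the $\zeta_k$ increase at comparable rates, and (5) persists by Lemma A.2. If the schedule runs long enough, $\beta_2$ first exceeds $(1-1/m)Y$ at a time between $cm^2$ and $Cm^3$. At that step,
$$A_k,z_k\asymp1,\qquad \zeta_k\asymp Y,\qquad B\|q_k\|\le\Delta^2,\qquad \|\beta-\beta^\circ\|\lesssim Y/m. \tag{6}$$

**The trap is permanent.** By the $\pm$ symmetry, $\Sigma$ is the direct sum of a $2\times2$ block $e_1e_1^\top+O(m^{-2})$ and a multiple of $I_n$. Let $\Pi_1,\Pi_2$ project onto the eigenvectors of the block, and let $\Pi_3$ project onto the $q$ coordinates. Then $\Pi_1=e_1e_1^\top+o(1)$.

As long as (5) holds and the neurons remain within $o(1)$ of their positions in (6),
$$\beta^+=\beta+\gamma Mg+O(\gamma^2\|g\|^2),\qquad M=\langle A^2I+\nu^2WW^\top\rangle=\sum_{i=1}^3M_i\Pi_i+o(1),$$
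with scalars $M_i\asymp1$. Each $\Pi_ig$ is a bounded nonnegative multiple of $\Pi_i(\beta^\circ-\beta)$. Hence $\sum_i\|\Pi_i(\beta^\circ-\beta)\|$ decreases by at least $c\gamma\|g\|$ per step. It follows that $\sum\gamma\|g\|\lesssim Y/m$, so every neuron moves by $O(Y/m)$. This preserves the first two conditions in (5).

For the third, let $Q$ be the largest $\|q_k\|$ attained since (6), and let $Q_0$ be its starting value. By (1),
$$\|\beta_q^+\|\le\|\beta_q\|-c\gamma\|g_q\|+C\gamma Q\|g\|.$$
Summing gives $\sum\gamma\|g_q\|\lesssim Q_0+o(Q)$. Thus $Q\lesssim Q_0$ and $BQ\lesssim\Delta^2$. So (5) holds forever, which proves (a). ∎

### A.5 Proving the upper bound

**Descending the staircase.** Call the steps before $\max_kA_kS_k$ first exceeds $\Delta^2$ the *silent phase*. It includes $t_0$, and by Lemma A.2 it ends within time $O(m^2)$. During it, (3) and Lemma A.1 show that all residuals equal $y_i(1+O(\Delta^2))$, and $z\ge0.48S$ after entry. The condition $\gamma_{t+1}\le2\gamma_t$ gives $s\le3S$ from step 1 on.

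Follow a neuron from its first step with $S\ge S_*$. At that step $z\lesssim S_*+\gamma_0A_0\le\vartheta$ and $u\le9m\Delta$. For the rest of the silent phase, $B\|q\|\le9\Delta^4z$, so
$$g_z=1+O(m^2\Delta^2),\qquad g_\zeta\le(1+O(\Delta^2))\,F(u+\Delta/10).$$
Now $F(x)=0$ for $x\le2\Delta$, and $F(x)\le x-\Delta$ otherwise. Hence $g_\zeta/g_z\le\max(u-\Delta/2,0)$.

With $\lambda=1-z/z^+$, we have $u^+=(1-\lambda)u+\lambda g_\zeta/g_z$. So $u$ decreases by at least $\lambda\Delta/2$ per step until $u\le\Delta/2$, and it then stays in that range. Since $z^+/z\le8$, we have $\lambda\ge\frac13\log(z^+/z)$. Thus $u\le\Delta/2$ once $z$ has grown by a factor $e^{54m}$.

The $S_k$ are comparable, so every neuron has $z\gtrsim\Delta^2$ at the last silent step. Because $\vartheta\le e^{-55m}$, all neurons finish descending within the silent phase. If $\delta\ge1$, then $z\asymp T$, and they finish by time $O(e^{54m}\vartheta)$.

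**Fitting the target.** We claim that each neuron is now active on exactly the base points and $x_*$, and remains so while $f(x_*)\le0.9y_*$ and $T\le m^6$. Under this pattern (R) holds and $g_\chi=-g_\zeta\in[\Delta/10,2\Delta]$. So $\zeta$ decreases, and Lemma A.2 gives $\zeta\le0.6\Delta z$. The target residual has always been positive, so $\chi\ge-mr$. Together with $B\|q\|\le\Delta^3z$, these bounds preserve the pattern.

Each step raises $W^\top x_*$ by $s(\Delta g_z+2g_\chi)\asymp s\Delta$. At the end of the silent phase $f(x_*)=o(y_*)$, and $A\asymp1$ after time $O(m^2)$. Therefore $f(x_*)$ first exceeds $0.9y_*$ at a time of order $m^5$, with overshoot $O(\bar\gamma)$.

At that step the base points contribute $O(\kappa^2)=o(\varepsilon)$ to the loss. The stairs contribute at most $m\Delta Y/2=\varepsilon/m$, and the target at most $\varepsilon/100$. This proves (b). ∎

## B Teacher–Student Networks

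Constants may now depend on $h$ and the directions, but not on $\tau,\delta,\gamma$. Write $W_k=z_kv+p_k$ with $p_k\perp v$. Let $\theta_k$ be the angle from $W_k$ to $v$, and $\theta_{kj}$ its angle to $W_j$. Almost surely the initial directions $\hat p_k$ of the $p_k$ exist, and $\hat p_1,\hat p_2$ are linearly independent.

By the standard Gaussian formulas [13], (1) holds with
$$g_k=G(W_k,v)-\langle A_jG(W_k,W_j)\rangle_j,\qquad G(W,U)=\Big(1-\frac\theta\pi\Big)U+\frac{\sin\theta}{\pi}\frac{\|U\|}{\|W\|}W,$$
where $\theta$ is the angle between $W$ and $U$. Note that $\|G\|\le\|U\|$ and $G=U+O(\theta^2\|U\|)$. The component of $g_k$ orthogonal to $v$ is
$$\frac{\sin\theta_k}{\pi\|W_k\|}p_k-\Big\langle A_j\Big[\Big(1-\frac{\theta_{kj}}\pi\Big)p_j+\frac{\|W_j\|\sin\theta_{kj}}{\pi\|W_k\|}p_k\Big]\Big\rangle_j. \tag{7}$$

### B.1 The spread left by the first step

Let $\mu=\max_kA_k\|W_k\|$. This bounds the student's contribution to $g_k$. Let $T_1$ be the first time at which $\mu\ge\mu_0$, where $\mu_0$ is a small constant chosen before the bound $c$ on $\tau$ and $\gamma$.

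**Lemma B.1.** *From step 1 until $T_1$,*
$$\|W_k\|\asymp\vartheta+S_k,\qquad A_k\asymp A_j,\qquad p_k=\lambda_k\hat p_k+O(\mu_0\vartheta)\ \text{ with }\lambda_k\asymp\vartheta,$$
*with constants independent of $\mu_0$. Once $\mu_0$ is fixed, $T_1\lesssim\log(1/\tau)$, and $A_k,z_k\asymp1$ at $T_1$.*

*Proof.* After one step,
$$p_k=\left(R_0\sin\theta_k(0)+\gamma A_0\sin^2\theta_k(0)/\pi\right)\hat p_k+O(\tau^2\vartheta).$$
We continue by induction, with $\lambda_k$ nondecreasing. Constants from the induction hypothesis enter only through terms carrying a factor $\mu_0$, so the induction closes when $\mu_0$ is small.

*Sizes.* Since $\|p\|\gtrsim\vartheta$ and $z\ge-R_0$, the angle $\theta$ stays away from $\pi$. So $z^+-z\asymp s$ and $A^+-A\asymp\gamma\nu^2\|W\|$. This gives $\|W\|\asymp\vartheta+S$. The quantity $A^2-\nu^2\|W\|^2$ starts nonnegative and loses at most $4\nu^2\sum s^2\le4\nu^2\gamma AS$. Hence $\nu\|W\|\lesssim A$, $A^+/A=1+O(\gamma)$ and $s\lesssim\|W\|$.

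*Angles.* Once $S\ge C\vartheta$, we have $z\gtrsim\|W\|$. Each step then raises $\|p\|$ by at most $s(\tan\theta/(2\pi)+\mu)$, and raises $z$ by at least $0.4s$. Thus
$$\tan\theta^+\le\tan\theta-(1-z/z^+)\left(\tfrac12\tan\theta-3\mu\right),\qquad 1-z/z^+\asymp s/\|W\|.$$
Comparability of the neurons gives $\sum\mu s/\|W\|\lesssim\sum As\le AS\lesssim\mu_0$. The steps with $S<C\vartheta$ contribute $O(1)$ to $\sum s/\|W\|$. Telescoping therefore gives
$$\sum_{t\ge1}\frac{s(\theta+\mu)}{\|W\|}\lesssim1. \tag{8}$$

*Spread.* The first term of (7) multiplies $p_k$ by factors of at least one, whose product is bounded by (8). The second term contributes $O(\vartheta\sum As)=O(\mu_0\vartheta)$ in total.

*Comparability.* For bounded $T$, all $A_k\asymp A_0$. Since $S\ge A_0T\ge\vartheta T/3$, we have $z>0$ after a bounded time. From then on $X=A+\nu z\asymp A$, and
$$X^+/X=1+\gamma\nu(1+O(\theta+\mu)).$$
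As $\gamma\nu\lesssim s/\|W\|$, (8) bounds the ratios $X_k/X_j$.

*Duration.* The bounds $A\gtrsim\nu S$ and $A_0^2\ge\max(\tau^2/2,1-\nu)$ give $A^2\gtrsim\tau^2+AS$. Each step raises $AS$ by at least $\gamma A^2$, so $T_1\lesssim\log(1/\tau)$. Also $A^2-A_0^2\lesssim\nu^2\|W\|S\lesssim\mu_0$. At $T_1$ we therefore have $\mu_0\lesssim A^2\lesssim1$ and $Az\asymp\mu_0$. ∎

### B.2 Fitting preserves the spread

Put $Q=\max_k\|p_k\|$, $\rho=1-\langle Az\rangle$ and $P=\langle Ap\rangle$. Let $\mathbf p$ be the matrix with rows $p_k$, and $\mathbf A$ the vector of readouts. While $A_k,z_k\asymp1$ and $Q$ is small, we have $g_k=\rho v-P+O(Q^2)$. Then (1) and (7) give, for some $\Lambda\asymp1$,
$$\begin{aligned}\rho^+&=(1-\gamma\Lambda)\rho+O(\gamma Q^2),\\ P^+&=(1-\gamma\langle A^2\rangle)P+O(\gamma Q(|\rho|+Q)),\\ \mathbf p^+&=\left(I-\gamma\mathbf A\mathbf A^\top/h+O(\gamma Q)\right)\mathbf p.\end{aligned} \tag{9}$$

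**Lemma B.2.** *Let $T_2=T_1+C\log(1/\vartheta)$. On $[T_1,T_2]$ we have $A_k,z_k\asymp1$ and $Q\asymp\vartheta$. At $T_2$ we have $|\rho|+\|P\|\lesssim Q^2$.*

*Proof.* Since $\vartheta\log(1/\vartheta)$ is small, (9) keeps $Q\lesssim\vartheta$. The residual $\rho$ decays exponentially to $O(\vartheta^2)$ and stays above $-C\vartheta^2$. So $A_k$ and $z_k$ grow by a bounded factor and decrease negligibly. Then $P$ also decays to $O(\vartheta^2)$.

It remains to bound $Q$ from below. By Lemma B.1, the second singular value of $\mathbf p$ is at least $c\vartheta$ at $T_1$. Fix a small constant $\rho_0$. After a bounded further time, $|\rho|\le\rho_0$. The second singular value is then still of order $\vartheta$, because each step multiplies it by at least $1-C\gamma$.

At this step, choose a unit vector $\xi$ in the span of the top two right singular vectors such that $b=\mathbf p\xi$ satisfies $\mathbf A^\top b=0$. Then $\|b\|\gtrsim\vartheta$. Keeping $\xi$ fixed, (9) gives
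$$|\mathbf A^\top b|^+\le(1-c\gamma)|\mathbf A^\top b|+C\gamma(|\rho|+\vartheta)\|b\|,$$
with constants independent of $\rho_0$. Sum this inequality and substitute it into the last line of (9). The total displacement of $b$ up to $T_2$ is then $O(\rho_0+\vartheta\log(1/\vartheta))\max\|b\|$. For small $\rho_0$ and $\vartheta$, the vector $b$ retains half its norm. ∎

### B.3 The spread decays slowly

**Lemma B.3** (cf. [11, 12]). *If $A_k,z_k\asymp1$ and $Q$ is small, then $\mathcal L\gtrsim Q^3$.*

*Proof.* Take a neuron with angle $\theta\asymp Q$ and direction $u$. Write $v=u\cos\theta+u'\sin\theta$ with $u'\perp u$, and put $\ell=\frac12\sin\theta$. The set $\{|u^\top x|\le\ell/2,\ u'^\top x\ge1\}$ has Gaussian measure of order $\ell$. For $x$ in this set, the teacher is linear on the segment from $x-\ell u$ to $x+\ell u$.

The student's second difference on this segment is at least $c\ell$, because the chosen neuron contributes that much and the others are convex. So the error is at least $c\ell/4$ at one of the points $x,x\pm\ell u$. These shifts change the Gaussian density by a bounded factor, and hence $\mathcal L\gtrsim\ell^3$. ∎

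**Proof of Theorem 5.1.** Let $V=\langle\|p\|^2\rangle\asymp Q^2$. From $T_2$ on, we maintain $|\rho|+\|P\|\le KV$ for a large constant $K$. Under this bound $\|g_k\|\lesssim KV$, so $V^+=V(1+O(\gamma KQ))$. By (9), the next value of $|\rho|+\|P\|$ is at most $(1-c\gamma)KV+C\gamma V\le KV^+$. The bound therefore persists.

Let $M_k=A_k\|W_k\|/h$, and include the teacher as index $0$ with $M_0=-1$. The Gaussian formula for the loss is
$$\mathcal L=\tfrac12(\rho^2+\|P\|^2)+\tfrac12\sum_{j,k=0}^hM_jM_k\,\psi(\theta_{jk}),\qquad \psi(\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi}.$$
With Lemma B.3, this gives $\mathcal L\asymp Q^3$.

Replace every $p_k$ by $\lambda p_k$ and differentiate at $\lambda=1$. The $M_k$ have derivatives $O(Q^2)$, the angles have derivatives $\theta_{jk}+O(Q^3)$, and $\theta\psi'(\theta)=3\psi(\theta)+O(\theta^5)$. Therefore
$$-\langle Ap^\top g\rangle=\frac{d\mathcal L}{d\lambda}=3\mathcal L+O(Q^4).$$
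Since $V^+=V+2\gamma\langle Ap^\top g\rangle+O(\gamma^2Q^4)$, we obtain $V-V^+\asymp\gamma V^{3/2}$, and so
$$Q\asymp(\vartheta^{-1}+T-T_2)^{-1}.$$
The total subsequent movement is $O(\sum\gamma Q^2)=O(\vartheta)$. Thus $A_k,z_k\asymp1$ for all time, which closes the induction.

As $\vartheta\ge\tau^2$, we have $T_2\lesssim\log(1/\tau)$, and the upper bound follows for $T\ge2T_2$.

For the lower bound, the odd part of the error gives $\mathcal L\ge\rho^2/4$. So $\mathcal L\gtrsim1$ before $T_1$. With Lemmas B.2 and B.3, this gives $\mathcal L\gtrsim(\vartheta^{-1}+T)^{-3}$ at all times. Finally, (9) gives $\rho\ge\frac12e^{-CT}-C\vartheta^2$. Either $\rho\ge\frac14e^{-CT}$, or $e^{-2CT}\lesssim\min(\vartheta^3,T^{-3})$. In both cases $\mathcal L\gtrsim e^{-2CT}$. ∎

**Proof of Corollary 5.2.** Suppose that $\mathcal L_N\le\varepsilon$. By Theorem 5.1, $T\gtrsim\log(1/\varepsilon)$, and either $T\gtrsim\varepsilon^{-1/3}$ or $\vartheta\lesssim\varepsilon^{1/3}$. In the first case $N\ge T\gtrsim\varepsilon^{-1/3}$. In the second, $\gamma A_0\lesssim\varepsilon^{1/3}$ and $A_0^2\ge\delta/(1+\delta)$, so
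$$N=T/\gamma\gtrsim\left(1+\min(\sqrt\delta,1)\,\varepsilon^{-1/3}\right)\log(1/\varepsilon).$$
This proves the lower bound.

For the upper bound, the choice $\tau=\gamma=c$ gives $N\lesssim\varepsilon^{-1/3}$. Alternatively, take $\tau=c'\varepsilon^{1/3}$ and $\gamma=c'/(1+\sqrt\delta\,\varepsilon^{-1/3})$ with $c'$ small. Since $A_0\le\sqrt\delta+2\tau$, we have $\vartheta\lesssim c'\varepsilon^{1/3}$. The loss is then at most $\varepsilon$ at time $T=O(\log(1/\varepsilon))$. ∎
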